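# Statistically Private Embedding Aggregation: A Superlinear Lower Bound for All Protocols and a Pairwise-Minimum Law for Linear Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—In secure embedding aggregation, each of $N$ clients holds $L$-bit embeddings for a private list of entities and learns the average embedding of each entity on its list. We study the communication needed when the parties have only private channels and privacy is statistical, both against a non-colluding server and against $T$ semi-honest clients. For lists of length $k$, with $kL\ge12$ and error at most $1/16$, we prove that most clients must exchange $\Omega(kL\min\{\sqrt N,N/(N-T)\})$ bits with other clients. This holds for any number of rounds, even if traffic with the server is free. For long embeddings it is tight whenever $T\le N-\sqrt N$. For $T=N-1$, arbitrary list lengths $k_n$ and long embeddings, we construct a protocol with total communication $O(L\sum_{a<b}\min\{k_a,k_b\})$, which beats every perfectly secure protocol by an unbounded factor on unbalanced lists. At error at most $1/(24N)$, this cost is optimal up to a constant among protocols whose clients act linearly given short control strings. Whether nonlinear protocols can do better when $T>N-\sqrt N$ remains open.**

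***Index Terms*—Secure Embedding Aggregation, Entity Privacy, Statistical Security, Communication Lower Bounds.**

## I. Introduction

In federated representation learning, each client trains embeddings for its own entities and then replaces each embedding by its average over all holders. The SecEA protocol of Li et al. [1] computes these averages while hiding the lists and the embeddings. It is statistically private against $T<N/2$ clients and computationally private against a non-colluding server. Its authors name two limitations: the union of the lists is public, and Paillier encryption is hard to replace. We ask what it costs to remove both, leaving private channels as the only cryptographic resource.

The obvious route to a lower bound is private information retrieval (PIR). A client that secretly reads one item from all the others would have to download all their data. However, a client that reads an entity also contributes to it, and the other holders see their average move. The reader stays unnoticed only if it already has the average, which a short fingerprint can test. We turn this observation into a protocol in which any chosen client pays only a constant times its plaintext cost, for long embeddings. A lower bound must therefore show that the clients cannot all be cheap at once.

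**TABLE I.** Optimal total communication, in units of $L$, as the embedding dimension tends to infinity. Except in the last row, the error is any fixed $\varepsilon\in(0,1/(24N)]$. "Linear" refers to Definition 2 with $\lambda=o(L)$.

| List lengths | Collusion | Protocols | Cost |
|---|---|---|---|
| all $k$ | $T\le N-\sqrt N$ | all | $\Theta(N^2k/(N-T))$ |
| all $k$ | $T>N-\sqrt N$ | all | $\Omega(N^{3/2}k)$ |
| all $k$ | $1\le T\le N-1$ | linear | $\Theta(N^2k/(N-T))$ |
| arbitrary | $T=N-1$ | linear | $\Theta(\sum_{a<b}\min\{k_a,k_b\})$ |
| arbitrary | $T=N-1$ | perfectly secure | $\ge(N-1)\sum_nk_n$ |

Table I summarizes the results. The contributions are as follows.

- **A lower bound for all statistically secure protocols.** Either a small group of clients receives much of the data, or each member's transcript is as long as the whole group's output (Theorem 3).
- **A protocol for unequal lists.** For long embeddings, each pair of clients is charged only for the shorter of its two lists (Theorem 1). Perfect security rules this out (Proposition 1).
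- **A matching bound for linear protocols.** For most pairs of clients, one can read the data meant for the other, or one can alter the other's output. Both abilities consume bandwidth (Theorem 4).

### Related works

**Lower bounds for secure computation.** The closest work is by Damgård, Larsen and Nielsen [2]. They prove that an overhead linear in the number of parties is necessary under statistical security, even with preprocessing, and they also treat smaller thresholds. Hoover, Persiano and Yeo [3] extend this to quantum communication. These proofs use functions built to contain PIR [4], and they force every small honest set to communicate heavily. Theorem 1 shows that this conclusion is false for embedding aggregation. Other bounds concern perfect security [5] or three parties [6].

**Secure summation.** Sun [7] and Yi et al. [8] obtain the exact rate $N(N-1)/(N-T)$ for interactive summation and for its key distribution. Those costs come from generating masks. A non-colluding server can deal the masks at constant overhead, so those bounds do not apply here.

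**Anonymous communication.** Our hard inputs deliver messages along a hidden permutation. The anonymity trilemma [9] bounds related tasks within a structured model of message forwarding. Theorem 3 allows arbitrary coding.

**Sparse aggregation.** SecEmb [10] hides sparse embedding updates cheaply, using two servers and computational assumptions.

## II. Problem Formulation

### A. Notation

Logarithms are binary and $[N]=\{1,\dots,N\}$. Distance between distributions means total variation distance. We fix $N\ge2$, $0\le T\le N-1$, a prime $q>2N$ and $\mathbb F=\mathbb F_q$.

### B. Problem setting

Client $n$ holds a list of $k_n$ distinct entities from a universe $\mathcal U$, and an embedding $\mathbf h_{n,e}\in\mathbb F^d$ for each entity $e$ on it. For each such $e$ it must output the average $\mathbf h_e$, computed in $\mathbb F$, over all holders of $e$. The lengths $k_1\ge\dots\ge k_N\ge1$ are public. Put

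$$L=d\log q,\qquad M=\sum_nk_n,\qquad W=\sum_{a<b}\min\{k_a,k_b\}=\sum_n(n-1)k_n,$$

and assume $|\mathcal U|\ge M$.

### C. Threat model

All parties are semi-honest and computationally unbounded, and they have independent coins. The server has no input and, as in [1], does not collude with clients. Every two parties share a private link. Any finite number of rounds is allowed.

Let $\tau_n$ be the transcript on the links between client $n$ and the *other clients*. The *load* $\ell_n$ is the maximum over inputs of its expected length. Link transcripts are written in a prefix-free code, so $H(\tau_n)\le\ell_n$ under every input distribution. The *full load* $\ell_n^+$ also counts the link to the server. Our lower bounds concern $\ell_n$ and our upper bounds concern $\ell_n^+$.

### D. Secure embedding aggregation

A party's view consists of its input, coins and messages.

**Definition 1.** A protocol is *$(T,\varepsilon)$-secure* if the following hold.

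- **Privacy against clients.** If two inputs give a set of at most $T$ clients the same inputs and prescribed outputs, its two views are within distance $\varepsilon$.
- **Privacy against the server.** On any two inputs, the server's views $V_S$ are within distance $\varepsilon$.
- **Correctness.** On every input, all outputs are correct with probability at least $1-\varepsilon$.

This definition hides the union. Our hard inputs have a fixed union, so the lower bounds also hold when it is public.

**Definition 2.** A protocol is *$\lambda$-linear* if it has two phases of the following form. The first is arbitrary, and each client derives from its view a fixed-length *control string*. These strings have at most $\lambda$ bits in total.

The second phase transmits field symbols on a fixed schedule, and each client draws fresh uniform symbols for it. Everything a client sends or outputs is an affine function of its embeddings, its fresh symbols and the symbols it has received in this phase. The coefficients are determined by its control string. The server is unrestricted.

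Control strings may be secret and may depend nonlinearly on all inputs.

## III. Primitives

### A. Entropy estimates

**Lemma 1.** If $(A,U)$ and $(A',U')$ are within distance $\varepsilon$, and $A,A'$ lie in a set of size $2^\Lambda$, then $|H(A|U)-H(A'|U')|\le\varepsilon\Lambda+1$.

*Proof.* Couple the pairs so that the indicator $E$ of disagreement has mean at most $\varepsilon$. Then

$$H(A|U)\le1+H(A|U,E)\le1+\varepsilon\Lambda+H(A'|U',E)\le1+\varepsilon\Lambda+H(A'|U').$$

The other direction is symmetric. □

Suppose the protocol's input is a function of a variable $X$ that is uniform on $2^\Lambda$ values. Comparing $V_S$ with the server's view on a fixed input gives

$$I(X;V_S)\le\varepsilon\Lambda+1.\tag{1}$$

We also use the standard *rectangle property* [11]. Split the parties into two sides. If two executions have the same messages between the sides, one side of each can be pasted together into a valid execution. Consequently, if the sides have independent inputs, their views are independent given those messages.

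### B. Computation with a dealer

The server can act as a dealer that only sends messages. The clients can then evaluate any randomized arithmetic circuit with private outputs, with perfect privacy against every coalition of clients. The communication is polynomial in $N$, $\log q$ and the circuit size [12]. Perfectly private subprotocols may be replaced by ideal calls when proving privacy [13].

We need the following form of Beaver's multiplication [12]. Brackets denote additive sharings.

**Lemma 2.** Suppose a set $\mathcal P$ of clients holds $[A]$ and $[X]$, where $A\in\mathbb F^{m'\times m}$ and $X\in\mathbb F^{m\times d}$. With the server as dealer, each row of $AX$ can be delivered as a fresh uniform sharing to its own publicly designated nonempty subset of $\mathcal P$. Privacy is perfect, and each member sends and receives $O((m+m')d+mm')$ symbols.

*Proof.* The server deals $[B],[R],[BR]$ for uniform $B,R$. The members open $A-B$ and $X-R$ by summing along a path and passing the total back. They compute

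$$[AX]=(A-B)[X]+[B](X-R)+[BR].$$

For each row, the members outside the designated subset sum their shares along a path into one member of that subset.

All shares of $A-B$ and $X-R$ are independent and uniform. Given them, $[AX]$ is a uniform sharing, because $[BR]$ is. Hence the forwarded shares are uniform and independent of the delivered sharing. A coalition's view is a function of these uniform values and its own input and output shares. □

## IV. Protocols

### A. Nested aggregation

This protocol tolerates $T=N-1$. Data move through growing committees in shrinking tables, and the averages return the same way.

**Setup.** Put $s_n=\sum_{j\ge\max\{n,2\}}k_j$ and $\mathcal G_1=\{1\}$. Divide clients $2,\dots,N$ into consecutive groups $\mathcal G_2,\dots,\mathcal G_I$, one for each value of $\lfloor\log s_n\rfloor$. Define

$$\mathcal P_i=\mathcal G_1\cup\dots\cup\mathcal G_i,\qquad m_i=\sum_{n\notin\mathcal P_i}k_n.$$

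Committee $\mathcal P_i$ must not learn which of its entities are held outside it. It may learn which averages the outsiders change. Accordingly, with $\mathcal P_0=\varnothing$, let

$$\varphi_i(e)=\sum_{n\in\mathcal P_i\text{ holding }e}(\mathbf h_{n,e}-\mathbf h_e),\qquad \mathcal O_i=\{e:\varphi_i(e)\ne0\}.$$

Each $e\in\mathcal O_i$ is held both inside and outside $\mathcal P_i$. Thus $|\mathcal O_i|\le m_i$ and $\mathcal O_0=\mathcal O_I=\varnothing$.

Let $\mathcal D_i(e)$ consist of the holders of $e$ in $\mathcal G_i$, together with $\mathcal D_{i-1}(e)$ if $e\in\mathcal O_{i-1}$. Induction on $i$ gives

$$\sum_{n\in\mathcal D_i(e)}(\mathbf h_{n,e}-\mathbf h_e)=\varphi_i(e).\tag{2}$$

For $i\ge1$, define two tables whose rows are indexed by $\mathcal O_i$ in sorted order, padded with zeros to $m_i$ rows. Row $e$ of $F_i$ is $\sum_{n\in\mathcal D_i(e)}\mathbf h_{n,e}$. Row $e$ of $\Gamma_i$ is $\mathbf h_e$. The tables $F_0,\Gamma_0$ are empty.

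**Stage 1 (Control).** Let $\kappa$ be the security parameter. The server announces a uniform $\theta$ in the smallest extension of $\mathbb F$ with at least $2^{\kappa+1}dNM$ elements. Each client computes the fingerprint $\sum_jx_j\theta^{j-1}$ of each of its embeddings $x$.

The clients then privately evaluate a circuit on the lists and fingerprints. Using linearity, it finds each $\mathcal O_i$ by testing whether the fingerprint of $\varphi_i(e)$ vanishes. It gives $\mathcal P_i$ fresh sharings of the two matrices described next, and outputs nothing else.

**Stage 2 (Forward).** For $i=1,\dots,I-1$, the table $F_i$ is a linear function of $F_{i-1}$ and the embeddings of $\mathcal G_i$. Committee $\mathcal P_i$ applies this matrix by Lemma 2 and keeps $[F_i]$. A value held or shared within a subset of $\mathcal P_i$ is treated as a sharing whose other shares are zero.

**Stage 3 (Backward).** For $i=I,\dots,1$, consider each entity $e$ that lies in $\mathcal O_{i-1}$ or is held in $\mathcal G_i$.

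- If $e\in\mathcal O_i$, then $\mathbf h_e$ is a row of $\Gamma_i$.
- Otherwise, (2) shows that $\mathcal D_i(e)$ is nonempty and that $\mathbf h_e$ is the average over $\mathcal D_i(e)$.

So $\Gamma_{i-1}$ and the outputs of $\mathcal G_i$ are linear in $\Gamma_i$, $F_{i-1}$ and the embeddings of $\mathcal G_i$. Committee $\mathcal P_i$ applies this matrix by Lemma 2. It delivers $[\Gamma_{i-1}]$ to $\mathcal P_{i-1}$ and each output to its owner.

In both stages, the step $i=1$ is a local computation by client 1.

### B. Illustrative example

Take $N=3$, $k_2=k_3=1$ and $k_1$ large. Each client forms a group, and $F_1$ has only two rows. Suppose all three hold $e$, with embeddings $x,y,z$.

If $y+z\ne2x$, client 1 learns that $e\in\mathcal O_1$, which its output reveals anyway. If $y+z=2x$, its table is zero, exactly as if nobody else held $e$. Clients 2 and 3 then obtain the correct answer $(y+z)/2$ without its embedding.

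### C. Packed aggregation

For equal lengths and general $T$, we use a routine combination of [12] with packed sharing [14]. Its purpose is to show that the lower bounds are tight.

Stack the embeddings into $X\in\mathbb F^{M\times d}$. The output is $AX$ for a matrix $A$ determined by the lists. Let $K=\lceil(N-T)/2\rceil$, and split $X$ into $K$ column blocks $X_j$, padding if necessary. Fix distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F$.

The server deals $[B]$ for a uniform $B$, and the clients privately compute $A-B$ and reveal it among themselves. The server also picks uniform masks $R_j$ and sends each row to its owner. The following matrix polynomials are chosen uniformly subject to the stated constraints.

| Polynomial | Chosen by | Degree at most | Value at $\beta_j$ |
|---|---|---|---|
| $X(z)$ | row owners | $K+T-1$ | $X_j$ |
| $Y(z)$ | row owners | $K-1$ | $X_j+R_j$ |
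| $B(z)$ | server | $K+T-1$ | $B$ |
| $Q(z)$ | server | $N-1$ | $-BR_j$ |

Client $v$ receives their values at $\alpha_v$ and evaluates

$$Z(z)=(A-B)X(z)+B(z)Y(z)+Q(z)$$

at that point. It sends each row to its owner. Since $2K+T-2\le N-1$, the owners can interpolate their rows of $Z(\beta_j)=AX_j$.

## V. Theoretical Analysis

### A. Security and complexity of the protocols

Below, $\xi$ denotes a fixed polynomial in $M,\log|\mathcal U|,\log q,\log d$ and $\kappa$. In particular, $\xi=o(L)$ as $d\to\infty$ with the other parameters fixed.

**Theorem 1.** *Nested aggregation is $(N-1,2^{-\kappa})$-secure and $\xi$-linear. Its full loads are $\ell_n^+=O(s_nL+\xi)$, and its total communication is $O(WL+N\xi)$.*

*Proof.* The server receives nothing. There are at most $NM$ nonzero vectors $\varphi_i(e)$, and each fingerprint polynomial has fewer than $d$ roots. Hence Stage 1 errs with probability at most $2^{-\kappa-1}$. It suffices to prove perfect security when the exact sets $\mathcal O_i$ are used. Correctness in that case was shown in Stage 3.

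Replace the subprotocols by ideal calls. A coalition $\mathcal C$ receives $\theta$, its outputs, and its shares of independent fresh sharings. The values shared among $\mathcal P_i$ are $F_i$, $\Gamma_i$ and the two matrices of level $i$.

If $\mathcal P_i\not\subseteq\mathcal C$, the coalition's shares of these values are uniform. If $\mathcal P_i\subseteq\mathcal C$, the values are determined by the inputs and outputs of $\mathcal P_i$, because $\mathcal O_1,\dots,\mathcal O_i$ are. This proves privacy.

For $i\ge2$, level $i$ costs each member of $\mathcal P_i$ a total of $O(m_{i-1}L)$ bits, apart from terms covered by $\xi$. Here $m_{i-1}=s_f$, where $f$ is the first member of $\mathcal G_i$. These numbers lie in distinct dyadic intervals, so their sum over the levels involving client $n$ is at most $4s_n$. Also $\sum_ns_n=s_2+W\le2W$.

Finally, move the dealing of each $[B]$ and the opening of each $A-B$ in Lemma 2 into the first phase. Use these values, and the two matrices of client 1, as control strings. All remaining client operations are linear. □

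**Theorem 2.** *If all $k_n=k$, packed aggregation is $(T,0)$-secure and $\xi$-linear, with $\ell_n^+=O(NkL/(N-T)+\xi)$.*

*Proof.* The server receives nothing. Consider at most $T$ clients. For every input, the following are jointly uniform:

- their additive shares of $B$, their evaluations of $B(z)$, and $A-B$;
- their own rows of the masks;
- their evaluations of the honest rows of $X(z)$;
- the honest rows of $Y(z)$.

Given all randomness other than $Q$, the polynomial $Z$ is uniform of degree at most $N-1$ subject to $Z(\beta_j)=AX_j$. The coalition sees its own rows of $Z$ and at most $T\le N-K$ evaluations of each other row. Their distribution depends only on its outputs. Its evaluations of $Q$ are determined by the rest of its view. This proves privacy.

Client $v$ uses $(A-B,B(\alpha_v))$ as its control string. After that it sends and receives $O(Nk\lceil d/K\rceil)$ symbols. □

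### B. A lower bound for all protocols

**Theorem 3.** *Let all $k_n=k$, with $kL\ge12$ and $\varepsilon\le1/16$. In every $(T,\varepsilon)$-secure protocol, more than half of the clients satisfy*

$$\ell_n\ge\frac{kL}{24}\min\Big\{\sqrt N,\frac N{N-T}\Big\}.$$

The idea is that the short transcripts of a few clients say little about the output of a typical further client $a$. Privacy lets us exchange the list of $a$ with that of any of these clients. Their transcripts therefore say little about their own outputs either, until the transcript of $a$ is added. As with a share in secret sharing [15], that transcript must be as long as everything it unlocks.

*Proof.* **Step 1: Inputs.** Put $p=\lfloor N/2\rfloor$ and $\Lambda=kL$. Let the *receivers* $\mathcal R$ be the $p$ clients of smallest load, and let $\ell$ be their largest load. More than half of all clients have load at least $\ell$, so it suffices to bound $\ell$.

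Choose $p$ other clients as *senders*. They hold disjoint lists with independent uniform embedding blocks $X=(X_1,\dots,X_p)$, each of entropy $\Lambda$. For a bijection $\pi:\mathcal R\to[p]$, receiver $a$ holds the list of sender $\pi(a)$ with zero embeddings. A leftover client holds unshared entities with zero embeddings.

Receiver $a$ must output $X_{\pi(a)}/2$, and the senders' outputs do not depend on $\pi$. Write $H_\pi$ for entropy with $\pi$ fixed, and $\mathbb E$ for the average over uniform $\pi$.

Fix an integer $g\le p/2+1$ such that $g=1$ or $g\ge N-T$. Fix $\mathcal J\subset\mathcal R$ of size $g-1$.

**Step 2: One block is hidden.** By (1),

$$I_\pi(X;V_S,\tau_{\mathcal J})\le\varepsilon p\Lambda+1+(g-1)\ell.$$

Subadditivity of entropy then gives

$$\sum_{a\in\mathcal R\setminus\mathcal J}H_\pi(X_{\pi(a)}\mid V_S,\tau_{\mathcal J},X_{\pi(\mathcal J)})\ge(p-g+1)\Lambda-\varepsilon p\Lambda-1-(g-1)\ell.$$

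The sum has $p-g+1\ge\max\{1,p/2\}$ terms. So there is a fixed $a$ whose term has average at least $\Lambda-\eta$, where

$$\eta=2\varepsilon\Lambda+1+2(g-1)\ell/p.$$

Let $\mathcal H=\mathcal J\cup\{a\}$ and $\mathcal C=[N]\setminus\mathcal H$. Let $Z$ consist of the messages between $\mathcal C$ and $\mathcal J$, and those between $\mathcal C$ and the server. Since $Z$ is a function of $(V_S,\tau_{\mathcal J})$,

$$\mathbb E\,H_\pi(X_{\pi(a)}\mid Z,X_{\pi(\mathcal J)})\ge\Lambda-\eta.\tag{3}$$

**Step 3: All blocks of $\mathcal H$ are hidden.** For $b\in\mathcal J$, exchange $\pi(a)$ and $\pi(b)$. This preserves the inputs and outputs of $\mathcal C$, and $|\mathcal C|\le T$ whenever $\mathcal J\neq\varnothing$. The pair $(X,Z)$ is part of the view of $\mathcal C$, so its distribution changes by at most $\varepsilon$.

The exchange also preserves the uniform distribution of $\pi$. Lemma 1 and (3) therefore give, for every $b\in\mathcal H$,

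$$\mathbb E\,H_\pi(X_{\pi(b)}\mid Z,X_{\pi(\mathcal H\setminus\{b\})})\ge\Lambda-\eta-\varepsilon\Lambda-1.$$

By the chain rule,

$$\mathbb E\,H_\pi(X_{\pi(\mathcal H)}\mid Z)\ge g(\Lambda-\eta-\varepsilon\Lambda-1).\tag{4}$$

**Step 4: One transcript reveals them.** Let $Y$ be the messages between $\mathcal C$ and $a$, so $H_\pi(Y)\le\ell$. The pair $(Z,Y)$ comprises all messages between $\mathcal C$ and the other parties, whose inputs are constant for fixed $\pi$.

By the rectangle property, $X$ is independent of the view of $\mathcal H$ given $(Z,Y)$. That view yields $X_{\pi(\mathcal H)}$ with error at most $\varepsilon$. Fano's inequality gives

$$H_\pi(X_{\pi(\mathcal H)}\mid Z)\le\ell+1+\varepsilon g\Lambda.\tag{5}$$

**Step 5: Choice of $g$.** Combining (4) and (5) and dividing by $g$,

$$\ell\Big(\frac1g+\frac{2(g-1)}p\Big)\ge(1-4\varepsilon)\Lambda-3\ge\frac\Lambda2.$$

Put $\nu=N-T$ and $\gamma=\sqrt{p/2}$, and note that $p\ge N/3$.

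- If $\nu\le\gamma$, take $g=\lceil\gamma\rceil$. Then $\ell\ge\Lambda\gamma/4\ge\Lambda\sqrt N/10$.
- If $\gamma<\nu\le p/2+1$, take $g=\nu$. Then $\ell\ge\Lambda p/(8\nu)\ge\Lambda N/(24\nu)$.
- If $\nu>p/2+1$, take $g=1$. Then $\ell\ge\Lambda/2\ge\Lambda N/(12\nu)$. □

### C. A tight lower bound for linear protocols

**Theorem 4.** *Consider a $(T,\varepsilon)$-secure, $\lambda$-linear protocol with $\varepsilon\le1/(24N)$.*

*(i) If $T\ge N-2$, then for any list lengths,*

$$\sum_n\ell_n\ge\frac{WL}{12}-2N(\lambda+1).$$

*(ii) If $T\ge1$ and all $k_n=k$, then*

$$\sum_n\ell_n\ge\frac{N^2kL}{192(N-T)}-2N(\lambda+1).$$

*Proof.* **Step 1: Inputs.** The receivers $\mathcal R$ are now the even-numbered clients. Take $m=\sum_{b\in\mathcal R}k_b\le W$ entities, called *items*, with uniform embeddings $X\in\mathbb F^{md}$. Partition them so that client $b-1$ holds $k_b$ items for each $b\in\mathcal R$. Fill the remaining places of the odd-numbered clients with unshared entities and zero embeddings.

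A uniform bijection $\pi$ assigns the items to the receivers' list positions $(b,j)$, $j\le k_b$. Receivers have zero embeddings, so the correct output at $(b,j)$ is $X_{\pi(b,j)}/2$.

From here on, $\tau_b$ denotes only the second-phase part of that transcript. It has $t_b$ symbols, where $t_b\log q\le\ell_b$. Put $\mu_{ab}=\min\{k_a,k_b\}$.

**Step 2: Silent runs.** Fix the tuple $c$ of control strings, and delete the constant terms from the clients' second-phase rules. A *silent run* is an execution of these homogeneous rules in which every symbol to or from the server is zero.

A silent run is determined by the vector $v$ of item embeddings $x$ and clients' fresh symbols. The silent runs form a subspace $\mathcal N(c)$ of these vectors. The *error* of a run lists the receivers' outputs minus their correct values. It is linear in $v$.

Let $\sigma(c)$ be the codimension in $\mathbb F^{md}$ of the projection of $\mathcal N(c)$ to $x$. Let $\delta(\pi,c)$ be the rank of the error on $\mathcal N(c)$. With $\Delta=\varepsilon mL+\lambda+1$, we claim that

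$$\mathbb E\sigma\cdot\log q\le\Delta,\qquad\mathbb E\delta\cdot\log q\le2\Delta.\tag{6}$$

To prove this, fix $\pi$ and consider the real protocol. Let $U$ consist of $c$, the server's coins and its first-phase view. Given $U$, the second-phase messages on the server's links are a function of $v$. Two values of $v$ give the same messages exactly when their difference lies in $\mathcal N(c)$. Indeed, two such executions differ by a silent run, and adding a silent run changes nothing the server sees.

Thus $(V_S,c)$ is equivalent to $U$ together with the coset $v+\mathcal N(c)$. By (1), $I(X;V_S,c)\le\Delta$, which gives the first bound in (6).

The vector $v$ is uniform and the fresh symbols are independent of $(X,U)$, so $I(v;U)\le\Delta$. Hence

$$H(v\mid V_S,c)\ge\mathbb E\dim\mathcal N(c)\cdot\log q-\Delta.$$

The real error vanishes with probability at least $1-\varepsilon$, so its entropy is at most $1+\varepsilon mL\le\Delta$. Revealing it confines $v$ to an affine space of dimension $\dim\mathcal N(c)-\delta$. This gives the second bound.

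**Step 3: A receiver reads little.** For $b\in\mathcal R$, let $\mathcal N_b(\pi,c)$ be the silent runs in which $\tau_b$, the fresh symbols of $b$, and the error are all zero. Its projection to $x$ has codimension at most $\sigma+t_b+\delta$. To see this, impose the three conditions in order:

- Requiring $\tau_b=0$ costs at most $t_b$ dimensions.
- Client $b$ now sends and receives only zeros and has zero embeddings. Setting its fresh symbols to zero changes no message and does not change $x$.
- Requiring zero error costs at most $\delta$ dimensions.

For $a\in\mathcal R$, let $r_{ab}(\pi,c)$ be the dimension of the projection of $\mathcal N_b$ to the embeddings of the items $\pi(a,1),\dots,\pi(a,\mu_{ab})$. These item sets are disjoint for different $a$, so

$$\sum_{a\in\mathcal R}(\mu_{ab}d-r_{ab})\le t_b+\sigma+\delta.\tag{7}$$

On $\mathcal N_b$, client $b$ outputs zero and is correct. Hence $r_{bb}=0$.

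**Step 4: A receiver writes little.** An *$a$-free run* is defined like a silent run, except that receiver $a$ may send arbitrary symbols to the other clients. The errors of such runs at the receivers other than $a$ form a vector space $\mathcal E_a(\pi,c)$.

An $a$-free run with $\tau_a=0$ is a silent run once the fresh symbols of $a$ are set to zero. Therefore $\dim\mathcal E_a\le t_a+\delta$.

Let $w_{ab}(\pi,c)$ be the dimension of the subspace of $\mathcal E_a$ supported on the outputs of $b$. These subspaces have disjoint supports, so

$$\sum_{b\in\mathcal R\setminus\{a\}}w_{ab}\le t_a+\delta.\tag{8}$$

**Step 5: What $b$ does not read, $a$ can write.** Let $a\ne b$. Obtain $\pi'$ from $\pi$ by exchanging the first $\mu_{ab}$ items of $a$ and $b$. Suppose $c$ and $c'$ agree outside $\{a,b\}$. We claim that

$$w_{ab}(\pi',c')\ge r_{ab}(\pi,c).\tag{9}$$

Take a run in $\mathcal N_b(\pi,c)$. The clients outside $\{a,b\}$ have the same rules under $c'$. Client $b$ holds, receives and sends only zeros, so it obeys every homogeneous rule. The run is therefore $a$-free under $c'$.

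With respect to $\pi'$, its error still vanishes at the receivers outside $\{a,b\}$. Client $b$ outputs zero, so its error at position $j\le\mu_{ab}$ is $-x_{\pi(a,j)}/2$. As the run varies, these values fill a space of dimension $r_{ab}$. This proves (9).

The exchange preserves the inputs and outputs of the other $N-2$ clients. By privacy, the control tuples under $\pi$ and $\pi'$ can be coupled to agree outside $\{a,b\}$ with probability at least $1-\varepsilon$. Both bijections are uniform, so

$$\mathbb Er_{ab}\le\mathbb Ew_{ab}+\varepsilon\mu_{ab}d.\tag{10}$$

**Step 6: Summation.** Sum (7) over $b$ and take expectations. Applying (10), (8) and (6) gives

$$(1-\varepsilon)L\sum_{a,b\in\mathcal R}\mu_{ab}\le2\sum_{b\in\mathcal R}\ell_b+5|\mathcal R|\Delta.$$

Since the lengths are sorted,

$$W\le\sum_i(4i-1)k_{2i}\le3\sum_i(2i-1)k_{2i}=3\sum_{a,b\in\mathcal R}\mu_{ab}.$$

Using $|\mathcal R|\le N/2$ and $m\le W$, we obtain

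$$\sum_n\ell_n\ge(1/6-2N\varepsilon)WL-2N(\lambda+1).$$

This proves (i).

For (ii), put $j=\lceil(N-T)/2\rceil\le N/2$. Merge the clients into $N'=\lfloor N/j\rfloor\ge2$ groups of at least $j$ members, and restrict to inputs whose lists are disjoint within each group. Any $N'-2$ groups contain at most $T$ clients. The merged protocol is thus $\lambda$-linear and $(N'-2,\varepsilon)$-secure, and the traffic between groups is part of the original client traffic. Its value of $W$ is at least

$$\binom{N'}2jk\ge\frac{N^2k}{16j}\ge\frac{N^2k}{16(N-T)}.$$

The proof of (i) counted only the fixed-length second phase, so its bound carries over to the original loads. □

### D. Perfect security

The saving in Theorem 1 requires nonzero error. The proof adapts the fooling-set argument for equality [11] and the single-server PIR bound [4].

**Proposition 1.** *In every $(N-1,0)$-secure protocol, $\ell_a\ge(M-k_a)L$ for every client $a$.*

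*Proof.* Give the other clients $M-k_a$ distinct entities with embeddings $x=(x_i)$. Let $a$ hold entity $i$ with embedding $x_i$, and fill its list with unshared entities and zero embeddings. The others' outputs do not depend on $i$. By privacy, neither does the distribution of the transcript $Z$ between them and $\{a,\text{server}\}$.

Suppose one value of $Z$ is possible under both $x$ and $x'$. For each $i$, paste the two executions so that the others hold $x'$ while $a$ holds $x_i$. Client $a$ still outputs $x_i$, and the correct answer is $(x_i+x_i')/2$. Hence $x=x'$.

So $Z$ determines $x$. For uniform $X$, perfect privacy against the server gives

$$(M-k_a)L=I(X;Z)\le I(X;V_S)+H(\tau_a)\le\ell_a.\qquad\square$$

If $k_2=\dots=k_N=k$ and the embeddings are long, perfect security thus costs at least $(N-1)k_1L$ in total load. Statistical security costs $O(N^2kL)$, and the ratio is unbounded as $k_1$ grows.

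## VI. Discussion

### A. Scope of the lower bounds

With equal lengths, any $g$ clients can be placed last in nested aggregation. Each then has load $O(gkL+\xi)$, even for $T=N-1$. Theorem 3 therefore cannot be strengthened from most clients to every client.

Because the server's traffic is not charged, Theorems 3 and 4 also cover serverless protocols with unlimited correlated randomness.

### B. Limitation

For nonlinear protocols with $T>N-\sqrt N$, the average overhead per client is only located between $\sqrt N$ and $N/(N-T)$, up to constants. The proof of Theorem 3 stops at $\sqrt N$ because the transcripts of a larger group may contain all the data.

The term $\xi$ is polynomial in the total list length, so the upper bounds are sharp only for long embeddings. We claim no practical speedup at the parameters tested in [1].

The lower bounds require statistical privacy against the server and no setup hidden from it. They constrain replacements for SecEA that use private channels alone, and do not apply to SecEA itself.

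## VII. Conclusion

The public union and Paillier encryption can both be removed from secure embedding aggregation. For equal lists and long embeddings, the optimal overhead is then $\Theta(N/(N-T))$ whenever at least $\sqrt N$ clients are honest, and at every threshold for linear protocols. With unequal lists, long embeddings and $N-1$ colluders, the optimal linear cost is, up to constants, $L$ times the sum over client pairs of the shorter list length.
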